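# Minimax Inference from Three-Level Quantized Data for Well-Conditioned High-Dimensional Normal Variance-Mean Mixtures with Unknown Mixing Law

Claude

*Autonomous unpublished manuscript*

## Abstract

We study estimation of the location, skewness and scatter of a $d$-dimensional normal variance-mean mixture (NVMM) from $n$ quantized observations when the mixing law is unknown. The quantizer is fixed, has at least three levels, and uses no dither. We assume that the location and skewness have bounded entries, that the scatter has bounded condition number, and that the mixing law is uniformly nondegenerate. The mixing law need not have a density or any moment. We show that this model is not identifiable in any dimension. Nevertheless, for large $d$ and $d\le n\le\exp(c\sqrt d)$, its minimax risk is of order $\sqrt{d/n}$, in Euclidean norm for the vectors and operator norm for the scatter. This is the order available to an observer of both the unquantized signals and their mixing variables. It is attained by a polynomial-time algorithm that needs no initial guess. Two levels do not suffice, and with three levels the rate fails once $n\ge\exp(d^{12})$.

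## 1. Introduction

Coarse quantization makes high-dimensional data cheap to acquire, store and transmit. The underlying signals are often heavy-tailed and skewed. Gao, Yang & Zhao (2026) therefore proposed the model

$$
y=\mathcal Q(x),\qquad x=\mu+z\xi+\sqrt z\,w,\qquad w\sim\mathrm N(0,\Sigma),\quad z\sim G, \tag{1}
$$

where $z>0$ is independent of $w\in\mathbb R^d$. The quantizer $\mathcal Q$ has $e$ levels and reports the position of each $x_i$ among thresholds $\tau_1<\dots<\tau_{e-1}$. They derived an expectation conditional maximization (ECM) algorithm for known $G$ and left its statistical properties open.

Behind that question is a more basic one: how much of the information about $(\mu,\xi,\Sigma)$ survives quantization? It is most pressing when $G$ is unknown, because $G$ describes the tails, which the quantizer removes. The data then determine finitely many probabilities, while the model has an infinite-dimensional nuisance parameter. Indeed, we show that the model is never identifiable.

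Our main result is that, in high dimension, quantization and ignorance of $G$ together cost only a constant factor. Suppose that $\mu$ and $\xi$ have bounded entries, $\Sigma$ is well conditioned, and $G$ is uniformly nondegenerate. For any fixed quantizer with $e\ge3$ and all large $d$, we construct an estimator with

$$
\mathsf E\big[\|\hat\mu-\mu\|_2+\|\hat\xi-\xi\|_2+\|\hat\Sigma-\Sigma\|\big]\le C\sqrt{d/n}\qquad\text{for } d\le n\le \exp(c\sqrt d).
$$

The rate is optimal, and three is the smallest possible number of levels. For three levels, the largest sample size at which the rate holds is $\exp(d^{\Theta(1)})$.

The starting point is that one quantized vector reveals a moderate value of its own $z$ to accuracy $d^{-1/2}$. Plugging in this estimate is not enough. Its error is shared by all $d$ coordinates, so it can distort a covariance matrix by a constant in operator norm, and it leaves biases that do not decrease with $n$. We cancel the distortion by contrasting the two thresholds. We remove the biases by a bootstrap iterated about $\log_2 n$ times, which we control through a dimension-free analyticity bound for thresholded Gaussian vectors.

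## 2. Problem Formulation

We observe $n$ independent copies of $y$. Since $(z,\xi,\Sigma)$ and $(z/\lambda,\lambda\xi,\lambda\Sigma)$ generate the same signal, we normalize $\operatorname{tr}\Sigma=d$. Fix a known $\kappa\ge4+\max_k|\tau_k|$. The class $\mathcal M_\kappa$ consists of all $(\mu,\xi,\Sigma,G)$ such that

1. $\|\mu\|_\infty,\|\xi\|_\infty\le\kappa$, $\operatorname{tr}\Sigma=d$ and $\kappa^{-1}I\preceq\Sigma\preceq\kappa I$;
2. $G$ is a law on $(0,\infty)$ that gives mass at least $1/\kappa$ to each of two subintervals of $[1/\kappa,\kappa]$ at distance at least $1/\kappa$ from each other.

The two subintervals are unknown, and the rest of $G$ is arbitrary. Every law other than a point mass satisfies condition 2 for some $\kappa$. This covers the $t$, skew-$t$ and generalized hyperbolic families. The Gaussian case is excluded, since there $\mu$ and $\xi$ cannot be separated.

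Write $\|\cdot\|$ for the operator norm of a matrix or the Euclidean norm of a vector. The loss and the minimax risk are

$$
\mathcal L=\|\hat\mu-\mu\|+\|\hat\xi-\xi\|+\|\hat\Sigma-\Sigma\|,\qquad \mathfrak R(n,d)=\inf_{\text{estimators}}\ \sup_{\mathcal M_\kappa}\mathsf E\,\mathcal L .
$$

The constants $c,C$, and those in $O(\cdot)$, depend only on $\kappa$ and the thresholds.

When $e\ge3$ we keep only the indicators $b_{ik}=\mathbf 1\{x_i<\tau_k\}$ for $k=1,2$. Put $\sigma_i=\Sigma_{ii}^{1/2}$ and

$$
\gamma=\frac{\tau_2-\tau_1}{d}\sum_i\frac1{\sigma_i},\qquad s=\frac{\gamma}{\sqrt z},\qquad \alpha_{ik}=\frac{\tau_k-\mu_i}{\gamma\sigma_i},\qquad \beta_{ik}=-\frac{\gamma\xi_i}{\sigma_i}.
$$

With $\vartheta=(\alpha,\beta)$, the model becomes

$$
b_{ik}=\mathbf 1\{g_i<a_\vartheta(s)_{ik}\},\qquad a_\vartheta(s)=\alpha s+\beta/s\in\mathbb R^{2d},\qquad g\sim \mathrm N(0,R). \tag{2}
$$

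Here $R$ lies in the convex set $\mathcal R$ of correlation matrices with spectrum in $[\kappa^{-2},\kappa^2]$. Define $\ell\in\mathbb R^{2d}$ by $\ell_{i1}=-1/d$ and $\ell_{i2}=1/d$. A star marks true values. They satisfy

$$
\ell^\top a_{\vartheta^\star}(s)=s,\qquad \|\vartheta^\star\|_\infty\le C,\qquad \alpha^\star_{i2}-\alpha^\star_{i1}\ge c,\qquad\beta^\star_{i1}=\beta^\star_{i2}. \tag{3}
$$

The law of $s$ gives mass at least $1/\kappa$ to two subintervals of $[s_-,s_+]$ at distance at least $c_*$, where $s_-,s_+,c_*$ are known positive constants. The standard normal distribution function $\Phi$, its density $\varphi$, and quotients of vectors act entrywise.

## 3. Related Work

### 3.1. Quantized Mean and Covariance Estimation

The model is due to Gao et al. (2026), whose theorems we do not use. Dirksen, Maly & Rauhut (2022) obtain near-minimax operator norm bounds from signs of Gaussian data and from dithered signs of sub-Gaussian data. Chen, Ng & Wang (2024) treat heavy tails by truncation and dithering, assuming fourth moments. Abdalla & Chen (2026) study robust mean estimation under quantization, and Kalavasis et al. (2026) estimate a Gaussian mean from coarse data with known covariance. Latent correlation methods such as Fan et al. (2017) assume a Gaussian copula, which (1) does not have in general.

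### 3.2. Semiparametric Mixtures

Korsholm (2000) and Belomestny & Panov (2018) study NVMMs with unknown mixing law from univariate, unquantized data. For elliptical laws, signs of differences of unquantized observations eliminate the mixing law. In that setting, Barber & Kolar (2018) prove that the signs of a well-conditioned Gaussian vector are sub-Gaussian. Part (i) of our Lemma 5 is a version of their result, and part (ii) extends the underlying smoothing argument to complex parameters. We know of no earlier rate for model (1) with unknown $G$.

### 3.3. Bias Correction

The mixing variables are incidental parameters. Iterated bootstrap correction goes back to Hall & Martin (1988). Dhaene & Jochmans (2015) and Dhaene & Weidner (2023) iterate corrections of estimating equations in panel models with a fixed number of common parameters. Koltchinskii & Zhilova (2021) analyze bootstrap chains for functionals of Gaussian models. Our correction has the same algebraic form. The analysis here must also handle about $d^2/2$ unknown correlations, a growing correction order, and unbounded incidental parameters.

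Our initialization borrows low-rank denoising from Chatterjee (2015). Our non-identifiability proof uses the moment-space idea of Chamberlain (2010).

## 4. The Algorithm

The algorithm has one tuning parameter, a small constant $\eta>0$. Put $J=\lceil\log_2n\rceil$ and split the data into three blocks of size $n_0=\lfloor n/3\rfloor$. The constants $c_A,C_A,c_w,C_0$ are chosen in Appendix B.

### 4.1. Initialization

Form the matrix whose columns are the vectors $b$ of the first block. Take its best approximation of rank $k_0=\lceil\eta^{-6}\rceil$ and clip the entries to $[0,1]$. This gives a denoised column $\hat p$ for each $b$.

Let $[\cdot]_0^1$ denote clipping to $[0,1]$, and let $\Phi^{-1}_{\rm tr}$ be $\Phi^{-1}$ clipped to $[-C_A,C_A]$. For $s'$ in the grid $\eta\mathbb Z\cap[s_--\eta,s_++\eta]$, define

$$
A(p)=\frac1d\sum_ip_{i1}(p_{i2}-p_{i1})(1-p_{i2}),\qquad
W_{s'}(p)=\Big[\frac{A(p)}{c_A}-1\Big]_0^1\Big[1-\frac{|\ell^\top\Phi_{\rm tr}^{-1}(p)-s'|}{\eta}\Big]_0^1 .
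$$

Choose grid points $s_1,s_2$ at distance at least $c_*/2$ whose block averages satisfy $\operatorname{avg}W_{s_j}(\hat p)\ge c_w\eta$. Set

$$
\bar a_j=\Phi^{-1}\Big(\frac{\operatorname{avg}W_{s_j}(\hat p)\,b}{\operatorname{avg}W_{s_j}(\hat p)}\Big),
$$

$$
\mathcal A=\{\vartheta:\ \ell^\top\alpha=1,\ \ell^\top\beta=0,\ \|a_\vartheta(s_j)-\bar a_j\|_\infty\le C_0\eta\ \text{ for } j=1,2\}.
$$

Start from any $\vartheta^0=(\alpha^0,\beta^0)\in\mathcal A$ and from $R=I$.

### 4.2. Residuals

The following construction is made for each *window* $(s_0,\bar a)=(s_j,\bar a_j)$, $j=1,2$. Define

$$
u=\bar a+\frac{b-\Phi(\bar a)}{\varphi(\bar a)},\qquad T=\ell^\top u,\qquad \mathcal T=[s_0-3\eta,s_0+3\eta].
$$

An observation is *accepted*, written $S=1$, if $T\in\mathcal T$ and

$$
|f^\top(b-\Phi(\bar a))|\le\sqrt\eta\qquad\text{for each } f\in\{\alpha^0/d,\ \beta^0/d,\ \ell\}. \tag{4}
$$

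Otherwise $S=0$.

Let $\chi$ be the indicator of $[s_0-\frac52\eta,s_0+\frac52\eta]$ convolved with $2J+1$ centered uniform densities of width $\eta/(2J+1)$. This classical cutoff equals one within $2\eta$ of $s_0$ and vanishes outside $\mathcal T$. It is $C^{2J}$, with $|\chi^{(j)}|\le(6J/\eta)^j$ for $j\le2J$. Let $\hat\pi$ be the average of $S\chi(T)$ over the second block.

Put $\Psi(a)=\bar a+(\Phi(a)-\Phi(\bar a))/\varphi(\bar a)$. Under parameter $\vartheta$ and scale $s$, the mean of $T$ is $t_\vartheta(s)=\ell^\top\Psi(a_\vartheta(s))$. This function has a local inverse $s_\vartheta(t)$ near $s_0$ (Appendix C.1). Write

$$
a_\vartheta[t]=a_\vartheta(s_\vartheta(t)),\qquad m_\vartheta(t)=\Psi(a_\vartheta[t]).
$$

At the current iterate $(\vartheta,R)$, the residual statistics are

$$
r=u-m_\vartheta(T),\qquad \psi_1=S\chi(T)\,r,\qquad \psi_2=S\chi(T)\,rr^\top .
$$

### 4.3. Correction Step

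Start a chain at an observation $b^{(0)}=b$. If $b^{(l)}$ is accepted, draw $b^{(l+1)}$ from (2) with parameters $(\vartheta,R)$ and scale $s_\vartheta(T(b^{(l)}))$. Otherwise stop, and set all later terms to zero. Define

$$
\tilde\psi_k(b)=\mathsf E\Big[\sum_{l=0}^J(-1)^l\binom Jl\psi_k(b^{(l)})\ \Big|\ b\Big],\qquad k=1,2. \tag{5}
$$

We evaluate (5) by averaging $n^5$ independent chains. Given a batch of observations, $U_k$ is the batch average of these values divided by $\hat\pi$.

### 4.4. Update Step

**Vectors.** Solve the linear equations $a_{\vartheta'}(s_j)=a_\vartheta(s_j)+U_1^{(j)}$, $j=1,2$, where $U_1^{(j)}$ comes from window $j$. Let $\vartheta^+$ be the Euclidean projection of $\vartheta'$ onto $\mathcal A$.

**Correlations.** Only the first window is used. Let $\Gamma(R)$ be the covariance of $u$ when the thresholds in (2) equal $\bar a$. For $i\ne j$, its $(ik,jl)$ entry is a function $\Gamma_{ik,jl}(R_{ij})$. By Plackett's identity,

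$$
\Gamma_{ik,jl}(\rho)=\int_0^\rho\frac{\varphi_{\rho'}(\bar a_{ik},\bar a_{jl})}{\varphi(\bar a_{ik})\varphi(\bar a_{jl})}\,\mathrm d\rho', \tag{6}
$$

where $\varphi_\rho$ is the standard bivariate normal density with correlation $\rho$.

Let $v=\alpha^0-\beta^0/s_1^2$. Let $V$ be the $d\times2d$ matrix whose $i$th row has entries $V_{i1},V_{i2}$ in positions $i1,i2$ and zeros elsewhere, where

$$
V_{i1}+V_{i2}=1,\qquad V_{i1}v_{i1}+V_{i2}v_{i2}=0 .
$$

Thus $V$ annihilates the direction in which an error in the scale moves the residual. Define $\omega_{ij}$ by

$$
\omega_{ij}\big(\Gamma_{i1,j1}(\rho)\big)=\rho-\sum_{k,l}V_{ik}V_{jl}\Gamma_{ik,jl}(\rho),\qquad|\rho|\le1-\kappa^{-2},
$$

and extend it continuously by constants. For symmetric $X$, let $\Upsilon(X)$ have unit diagonal and off-diagonal entries

$$
\Upsilon(X)_{ij}=(VXV^\top)_{ij}+\omega_{ij}(X_{i1,j1}).
$$

By construction, $\Upsilon(\Gamma(R))=R$ on $\mathcal R$. Compute $R'=\Upsilon(\Gamma(R)+U_2)$. Set $R^+=I+\lambda(R'-I)$, using the largest $\lambda\in[0,1]$ for which $R^+\in\mathcal R$.

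**Output.** Run $\lfloor\log_2n_0\rfloor$ updates on disjoint batches of sizes $1,2,4,\dots$ from the third block. From the last iterate, compute $\tilde\sigma_i=(\tau_2-\tau_1)/(\alpha_{i2}-\alpha_{i1})$ and $\hat\gamma=\|\tilde\sigma\|/\sqrt d$. Return

$$
\hat\mu_i=\tau_1-\alpha_{i1}\tilde\sigma_i,\qquad\hat\xi_i=-\beta_{i1}\tilde\sigma_i/\hat\gamma^2,\qquad\hat\Sigma_{ij}=\tilde\sigma_i\tilde\sigma_jR_{ij}/\hat\gamma^2. \tag{7}
$$

Return $(0,0,I)$ instead if a step is undefined, or if $\|\hat\mu\|_\infty+\|\hat\xi\|_\infty+\|\hat\Sigma\|$ exceeds a large constant.

The algorithm uses polynomially many arithmetic operations, Gaussian draws and standard numerical subroutines: spectral decomposition, convex quadratic programming, and scalar integration and monotone inversion. This is the sense in which it runs in polynomial time.

## 5. Convergence Analysis

In the two propositions, $e\ge3$, the truth lies in $\mathcal M_\kappa$, $\eta$ is sufficiently small, and

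$$
C_\eta\le d\le n\le\exp(c_\eta\sqrt d). \tag{8}
$$

Only constants with the subscript $\eta$ may depend on $\eta$. We first show that the initialization succeeds.

**Proposition 1.** *With probability at least $1-C_\eta d\exp(-c_\eta n)$, the initialization is well defined, $\vartheta^\star\in\mathcal A$, and both windows satisfy*

$$
\mathsf P(|s-s_0|\le\eta)\ge c\eta,\qquad|\hat\pi-\mathsf E[S\chi(T)]|\le\eta^4 .
$$

*In this display, $\mathsf P$ and $\mathsf E$ refer to a fresh observation.*

Each update then contracts the error at a dimension-free rate. Write

$$
\Delta_\vartheta=\|\vartheta-\vartheta^\star\|,\qquad\Delta_R=\|R-R^\star\|,\qquad\mathcal E(\vartheta,R)=\Delta_\vartheta+\eta^2\Delta_R .
$$

**Proposition 2.** *Fix the first two blocks in the event of Proposition 1. For every $(\vartheta,R)\in\mathcal A\times\mathcal R$, an update on $n'\le n$ fresh observations satisfies*

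$$
\mathsf E\,\mathcal E(\vartheta^+,R^+)\le\tfrac14\,\mathcal E(\vartheta,R)+C_\eta\sqrt{d/n'} .
$$

Together these give the main result.

**Theorem 3.** *Let $e\ge3$. There are $\eta,c,C>0$, depending only on $\kappa$ and the thresholds, such that whenever $C\le d\le n\le\exp(c\sqrt d)$, the algorithm of Section 4 satisfies*

$$
\sup_{\mathcal M_\kappa}\mathsf E\,\mathcal L\le C\sqrt{d/n}.
$$

## 6. Lower Bounds

The next result shows that the rate, the third level, and an upper limit on $n$ are all necessary.

**Theorem 4.**

*(a) If $C\le d\le n$, then $\mathfrak R(n,d)\ge c\sqrt{d/n}$. This holds for each term of $\mathcal L$ separately, even if $x$ and $z$ are observed.*

*(b) If $e=2$ and $d\ge2$, then $\mathfrak R(n,d)\ge1/4$ for all $n$.*

*(c) For every quantizer and every $d$, two members of $\mathcal M_\kappa$ with different locations give the same law of $y$.*

*(d) If $e=3$ and $d\ge C$, then $\mathfrak R(n,d)\ge\exp(-d^{11})$ for all $n$.*

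For three levels and large $d$, we therefore have $\mathfrak R(n,d)\asymp\sqrt{d/n}$ when $d\le n\le\exp(c\sqrt d)$, and this rate fails when $n\ge\exp(d^{12})$.

## 7. Conclusion and Discussion

Over the class $\mathcal M_\kappa$ and in the range of Theorem 3, a fixed three-level quantizer preserves the minimax rate for all three NVMM parameters, without knowledge of the mixing law. The result is theoretical: the constants and the simulation budget are large, and we report no experiments. Three questions remain open. They are the exact exponent between $\exp(c\sqrt d)$ and $\exp(d^{12})$, the rate for scatter matrices with diverging spikes, and what one bit can reveal about scale-free parameters.

## A. Dimension-Free Moment Bounds

Call $a\in\mathbb R^{2d}$ *ordered* if $a_{i1}<a_{i2}$ for all $i$. For ordered $a$ and $R\in\mathcal R$, let $b_{ik}=\mathbf 1\{g_i<a_{ik}\}$ with $g\sim\mathrm N(0,R)$. Define

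$$
F(w,a,R)=\mathsf E\exp\big(w^\top(b-\Phi(a))\big),\qquad\Omega=\{a\in\mathbb C^{2d}:\|\operatorname{Im}a\|_\infty<1\}.
$$

**Lemma 5.** *(i) For real $w$, $F\le\exp(C\|w\|^2)$.*

*(ii) $F$ extends holomorphically in $(w,a)$ to $\{\|w\|<c\}\times\Omega$. On this set, $|F|\le C$ and $|F(w,a,R)-F(w,a,R')|\le C\|R-R'\|$ for $R,R'\in\mathcal R$.*

*Proof.* Let $\lambda=\kappa^{-2}/2$. Write $g=g'+\sqrt\lambda g''$ with independent $g'\sim\mathrm N(0,R-\lambda I)$ and $g''\sim\mathrm N(0,I)$. Put $p_{ik}(x)=\Phi((a_{ik}-x)/\sqrt\lambda)$. Conditioning on $g'$ gives $F=\mathsf E\prod_if_i(g_i')$, where

$$
f_i=\exp(-w_i^\top\Phi(a_i))\big[p_{i1}\exp(w_{i1}+w_{i2})+(p_{i2}-p_{i1})\exp(w_{i2})+1-p_{i2}\big].
$$

Both $\Phi$ and $\varphi$ are bounded on horizontal strips, so this formula defines the extension.

Let $L_i(x)=w_i^\top(p_i(x)-\Phi(a_i))$. Then $\mathsf EL_i(g_i')=0$ for real $a$, and hence on $\Omega$ by analytic continuation. In both cases of the lemma,

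$$
|f_i|\le\exp(\operatorname{Re}L_i+C\|w_i\|^2).
$$

In case (i) this is Hoeffding's lemma. In case (ii) it follows from $f_i=1+L_i+O(\|w_i\|^2)$. The function $\operatorname{Re}\sum_iL_i(g_i')$ is centered and $C\|w\|$-Lipschitz. Gaussian concentration therefore gives $\mathsf E\prod_i|f_i|\le\exp(C\|w\|^2)$.

In case (ii) we also have $|f_i|\ge1/2$ and $|f_i'|\le C\|w_i\|$. So the vector $h=(f_i'/f_i)_i$ has norm at most $C$. The matrix $R'-R$ has zero diagonal. By Gaussian interpolation, the derivative of $F$ along the segment from $R$ to $R'$ is

$$
\tfrac12\,\mathsf E\Big[h^\top(R'-R)h\prod_if_i\Big]=O(\|R'-R\|).\qquad\square
$$

Now fix a bounded vector $\bar a$, and put $\varepsilon=(b-\Phi(a))/\varphi(\bar a)$ and $\zeta=\ell^\top\varepsilon$. For $k=0,1,2$, let $\varepsilon^{\otimes k}$ denote $1,\varepsilon,\varepsilon\varepsilon^\top$, and define

$$
M_{k,j}(a,R)=\mathsf E[\varepsilon^{\otimes k}\zeta^j]/j! .
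$$

Tested against unit vectors $x,x'$, these moments are Taylor coefficients of $F$ at $w=(\lambda_1x+\lambda_2x'+\lambda_3\ell)/\varphi(\bar a)$. Since $\|\ell\|=\sqrt{2/d}$, Cauchy's estimates apply with radii $c,c,c\sqrt d$. Hence $M_{k,j}$ is holomorphic in $a\in\Omega$, and on $\Omega$

$$
\|M_{k,j}(a,R)\|\le C\Big(\frac C{\sqrt d}\Big)^j,\qquad\|M_{k,j}(a,R)-M_{k,j}(a,R')\|\le C\Big(\frac C{\sqrt d}\Big)^j\|R-R'\|. \tag{9}
$$

By Cauchy's estimate in $a$, $M_{k,j}$ is also $C(C/\sqrt d)^j$-Lipschitz in real $a$ for the norm $\|\cdot\|_\infty$. Finally, Lemma 5(i) gives

$$
\mathsf E|\zeta|^j/j!\le C(C/\sqrt d)^j. \tag{10}
$$

## B. The Proof of Proposition 1

**The weights.** Let $p(s)=\Phi(a_{\vartheta^\star}(s))$. By (3), we can choose $c_A>0$ with $A(p(s))\ge2c_A$ on $[s_-/2,2s_+]$. Again by (3), $A(p(s))\le\min\{s,\Phi(-cs)\}$ for all $s>0$. So $A(p(s))\ge c_A$ confines $s$ to a fixed compact subset of $(0,\infty)$. Choose $C_A$ to bound $\|a_{\vartheta^\star}(s)\|_\infty$ on that set. Then

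$$
W_{s'}(p(s))=(1-|s-s'|/\eta)_+\qquad\text{for every }s>0. \tag{11}
$$

Moreover, $|W_{s'}(p)-W_{s'}(p')|\le C\|p-p'\|/(\eta\sqrt d)$ on $[0,1]^{2d}$.

**Denoising.** Let $B$ be the data matrix, $M$ its conditional mean given the scales, and $\hat M$ the best rank-$k_0$ approximation of $B$. Each entry of $p(s)$ has at most two monotone pieces, so the curve $p$ has $\ell_1$-length at most $4d$. Cut it into $k_0$ pieces of equal length and replace each piece by one of its points. This gives a matrix $M_0$ of rank at most $k_0$ with $\|M-M_0\|_F^2\le4dn_0/k_0$.

Optimality of $\hat M$ gives $\|\hat M-M\|_F^2\le\|M_0-M\|_F^2+2\langle B-M,\hat M-M_0\rangle$. Since $\hat M-M_0$ has rank at most $2k_0$,

$$
\|\hat M-M\|_F\le\|M_0-M\|_F+2\sqrt{2k_0}\,\|B-M\|.
$$

By Lemma 5(i) and a net argument (Vershynin, 2018, Section 4.4), $\|B-M\|\le C\sqrt n$ with probability at least $1-2\exp(-n)$. For $d\ge C_\eta$, it follows that $\operatorname{avg}\|\hat p-p(s)\|\le3\eta^3\sqrt d$. Therefore $\operatorname{avg}|W_{s'}(\hat p)-W_{s'}(p(s))|\le C\eta^2$.

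**The windows.** Let $w(s')$ be the expectation of (11). Apply Hoeffding's inequality to the $O(d/\eta)$ averages formed with the exact weights. With the stated probability, for all grid points and entrywise,

$$
\operatorname{avg}W_{s'}(\hat p)=w(s')+O(\eta^2),\qquad\operatorname{avg}W_{s'}(\hat p)\,b=w(s')\big(p(s')+O(\eta)\big)+O(\eta^2).
$$

The $O(1/\eta)$ functions (11) sum to one on $[s_-,s_+]$. So, for a suitable $c_w$, each of the two subintervals of Section 2 lies within $\eta$ of a grid point with $w(s')\ge2c_w\eta$. An admissible pair $s_1,s_2$ therefore exists.

Conversely, every admissible pair has $w(s_j)\ge c_w\eta/2$. Hence $\mathsf P(|s-s_j|\le\eta)\ge c\eta$ and $\|\bar a_j-a_{\vartheta^\star}(s_j)\|_\infty\le C_0\eta$ for a suitable $C_0$. The bound on $\hat\pi$ is Hoeffding's inequality on the second block. $\square$

## C. The Proof of Proposition 2

The map $\vartheta\mapsto(a_\vartheta(s_1),a_\vartheta(s_2))$ acts entrywise by a well-conditioned $2\times2$ matrix. So $\mathcal A$ has $\ell_\infty$-diameter $O(\eta)$, and its elements are bounded.

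Fix a window, and write $\Delta=\Delta_\vartheta+\Delta_R$. We choose a small radius $r_0$ first, and then $\eta\ll r_0^2$. Put $q=\eta^4\le1/16$ and $\Lambda=C_1J/\eta$, where $C_1$ is a large constant. For any prescribed constants $C,c$, the constants in (8) can be chosen so that

$$
C\Lambda/\sqrt d\le q,\qquad C\exp(-c\eta^2d)\le q^J/2,\qquad d(4q)^J\le1/n. \tag{12}
$$

### C.1. Geometry of a Window

Entrywise, $\Psi(a)=a+O(|a-\bar a|^2)$ and $\Psi'(a)=1+O(|a-\bar a|)$. Also $\ell^\top a_\vartheta(s)=s$ for $\vartheta\in\mathcal A$. Thus, for complex $s$ with $|s-s_0|\le4r_0$,

$$
|t_\vartheta(s)-s|\le C(\eta+|s-s_0|)^2\le r_0,\qquad|t_\vartheta'(s)-1|\le C(\eta+|s-s_0|)\le\tfrac12. \tag{13}
$$

Let $\mathbb D=\{t\in\mathbb C:|t-s_0|<3r_0\}$. For $t\in\mathbb D$, the map $s\mapsto s-t_\vartheta(s)+t$ is a contraction of the disc of radius $4r_0$. So the inverse $s_\vartheta$ exists and is holomorphic on $\mathbb D$. It is real on the real axis and satisfies $|s_\vartheta(t)-s_0|\le C(\eta+|t-s_0|)$. For small $r_0$, the vector $a_\vartheta[t]$ lies in $\Omega$ and is ordered for real $t$. Also $\|m_\vartheta\|_\infty+\|m_\vartheta'\|_\infty\le C$ on $\mathbb D$.

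**Lemma 6.** *For real $t$ with $|t-s_0|\le2r_0$, both $a_{\vartheta^\star}[t]-a_\vartheta[t]$ and $\delta(t):=m_{\vartheta^\star}(t)-m_\vartheta(t)$ equal*

$$
a_{\vartheta^\star}(s_0)-a_\vartheta(s_0)+O\big((\eta+|t-s_0|)\Delta_\vartheta\big)
$$

*in Euclidean norm.*

*Proof.* Put $x=\eta+|t-s_0|$ and $s=s_\vartheta(t)$. We have $\ell^\top(a_{\vartheta^\star}(s)-a_\vartheta(s))=0$ and $\Psi'=1+O(x)$. Therefore $t_{\vartheta^\star}(s)-t=O(x\Delta_\vartheta/\sqrt d)$. By (13), $s_{\vartheta^\star}(t)-s$ obeys the same bound.

Replacing $s_{\vartheta^\star}(t)$ by $s$ thus changes $a_{\vartheta^\star}$ by $O(x\Delta_\vartheta)$. Replacing $s$ by $s_0$ in $a_{\vartheta^\star}(s)-a_\vartheta(s)$ costs the same. The claim for $\delta$ follows from $\Psi'=1+O(x)$. $\square$

**Lemma 7.** *Under any $(\vartheta,R)\in\mathcal A\times\mathcal R$ and any scale with $|s-s_0|\le r_0$, we have $\mathsf P(T\in\mathcal T,S=0)\le C\exp(-c\eta^2d)$. Under the true parameters and any $s>0$ with $|s-s_0|>r_0$, the same bound holds for $\mathsf P(S=1)$.*

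*Proof.* By Lemma 5(i), $T$ and the three statistics in (4) are sub-Gaussian about their means, with variance proxy $C/d$.

For the first claim, if $|t_\vartheta(s)-s_0|>4\eta$, then $T\in\mathcal T$ requires a deviation of $\eta$. Otherwise $|s-s_0|\le C\eta$, and the statistics in (4) have means $O(\eta)$.

For the second claim, it suffices to show that one statistic in (4) has mean exceeding $2\sqrt\eta$ in absolute value. Suppose not, and put $w=p(s)-p(s_0)$. Then $w^\top\alpha^\star/d$, $w^\top\beta^\star/d$ and $w^\top\ell$ are all $O(\sqrt\eta)$. The last bound gives $s\ge\ell^\top p(s)\ge c$. Hence

$$
\frac1d\,w^\top\big(a_{\vartheta^\star}(s)-a_{\vartheta^\star}(s_0)\big)=\frac{s-s_0}{d}\,w^\top\Big(\alpha^\star-\frac{\beta^\star}{ss_0}\Big)\le C\sqrt\eta\,|s-s_0|.
$$

Every summand on the left is nonnegative because $\Phi$ is increasing. By (3), for each $i$, one of the two thresholds moves by at least $c|s-s_0|$ from a bounded starting value. The left side is therefore at least $c|s-s_0|\min\{1,|s-s_0|\}$. This contradicts $|s-s_0|>r_0\gg\sqrt\eta$. $\square$

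### C.2. Expansion of the Residual Moments

For a scalar, vector or matrix function $f$ on $\mathbb R$ that vanishes outside $\mathcal T$, define

$$
\|f\|_{(\nu)}=\max_{j\le\nu}\Lambda^{-j}\sup_t\|f^{(j)}(t)\|,\qquad0\le\nu\le J.
$$

We require $f\in C^\nu$ when $\nu\ge1$, and only bounded measurability when $\nu=0$. If $h$ is holomorphic on $\mathbb D$, then Leibniz's rule and Cauchy's estimates give

$$
\|fh\|_{(\nu)}\le\|f\|_{(\nu)}\sup_{\mathbb D}\|h\|\sum_{l\ge0}\Big(\frac J{r_0\Lambda}\Big)^l\le2\|f\|_{(\nu)}\sup_{\mathbb D}\|h\|. \tag{14}
$$

Define

$$
P(t,t')=I-\frac{m_\vartheta(t')-m_\vartheta(t)}{t'-t}\,\ell^\top .
$$

This matrix is holomorphic on $\mathbb D^2$ and has bounded operator norm. Let $\Xi_k(t,t')=\chi(t')P(t,t')^{\otimes k}$, where $P^{\otimes2}$ acts by $X\mapsto PXP^\top$, and set $\Xi_k=0$ for $t'\notin\mathcal T$. For real $t$ with $|t-s_0|\le2r_0$, its partial derivatives of total order $j\le2J$ are at most $C(\Lambda/2)^j$, provided $C_1$ is large.

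With $\varepsilon$ and $\zeta$ as in Appendix A, put

$$
H_k(t;a,R)=\mathsf E\big[\Xi_k(t,t+\zeta)\,\varepsilon^{\otimes k}\big],\qquad\bar H_k(t;a,R)=\sum_{j<J}\partial_{t'}^j\Xi_k(t,t)\,M_{k,j}(a,R).
$$

These have three properties.

* **(H1)** $H_k=\bar H_k+O(d^{k/2}q^J)$, and $\bar H_k=0$ for $t\notin\mathcal T$. This follows from Taylor's theorem, (10), (12) and $\|\varepsilon\|\le C\sqrt d$.
* **(H2)** For $k=0,1,2$, the term $j=0$ equals $\chi(t)$, $0$ and $\chi(t)P(t,t)M_{2,0}(a,R)P(t,t)^\top$, respectively. By (9) and (12), the sum of the other terms is $O(q)$. It is also $Cq$-Lipschitz in real $a$ and in $R$.
* **(H3)** The function $\bar h_k(t)=\bar H_k(t;a_\vartheta[t],R)$ satisfies $\|\bar h_k\|_{(J)}\le C$. Indeed, $\|\partial_{t'}^j\Xi_k(t,t)\|_{(J)}\le C\Lambda^j$, and (14) applies to the holomorphic factor $M_{k,j}(a_\vartheta[t],R)$.

Let $\mathsf E_t$ denote expectation under $(\vartheta,R)$ at scale $s_\vartheta(t)$. Under this law, $T=t+\zeta$ and $r=P(t,T)\varepsilon$. Put $h_k(t)=\mathbf 1_{\mathcal T}(t)\mathsf E_t\psi_k$. Lemma 7 and (H1) give

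$$
\|h_k-\bar h_k\|_{(0)}\le Cdq^J. \tag{15}
$$

Let $\mathsf E_s^\star$ denote expectation under the truth at scale $s$. If $|s-s_0|\le r_0$, write $t^\star=t_{\vartheta^\star}(s)$. Otherwise put $t^\star=\infty$, where every function supported in $\mathcal T$ is taken to vanish. In the first case, $T=t^\star+\zeta$ and, when $T\in\mathcal T$,

$$
r=\delta(t^\star)+P(t^\star,T)\varepsilon. \tag{16}
$$

Hence, up to $O(dq^J)$,

$$
\mathsf E_s^\star\psi_1=\delta H_0+H_1,\qquad\mathsf E_s^\star\psi_2=\delta\delta^\top H_0+\delta H_1^\top+H_1\delta^\top+H_2,
$$

with $H_k$ evaluated at $(t^\star;a_{\vartheta^\star}[t^\star],R^\star)$. If $t^\star\notin\mathcal T$, including $t^\star=\infty$, both expectations are $O(1/n)$ by (H1) and Lemma 7.

Put $P_0=I-v\ell^\top$ and $\Theta=\Gamma(R^\star)-\Gamma(R)$. In the first window and for $t\in\mathcal T$, we have $\|m_\vartheta'(t)-v\|_\infty\le C\eta$, so $P(t,t)=P_0+O(\eta)$. Also,

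$$
M_{2,0}(a_\vartheta[t],R^\star)-M_{2,0}(a_\vartheta[t],R)=\Theta+O(\eta\Delta_R).
$$

This follows from Cauchy's estimate, because by (9) the difference is holomorphic in $a$ and bounded by $C\Delta_R$.

Combining these facts with (H2) and Lemma 6 gives, uniformly in $s>0$,

$$
\mathsf E_s^\star[S\chi(T)]=\chi(t^\star)+O(q), \tag{17}
$$

$$
\mathsf E_s^\star\psi_1-h_1(t^\star)=\chi(t^\star)\big[a_{\vartheta^\star}(s_0)-a_\vartheta(s_0)+O(\eta\Delta_\vartheta)\big]+O(q\Delta+1/n). \tag{18}
$$

In the first window, if $\Delta_\vartheta\le1$, it also gives

$$
\mathsf E_s^\star\psi_2-h_2(t^\star)=\chi(t^\star)\big[P_0\Theta P_0^\top+O(\eta\Delta_R)\big]+O(\Delta_\vartheta+q\Delta+1/n). \tag{19}
$$

### C.3. The Bootstrap Chain

The next lemma shows that the chain subtracts the unobservable quantity $h_k(t^\star)$.

**Lemma 8.** *We have $\tilde\psi_k=\psi_k-S\tilde h_k(T)$ for a function with $\|\tilde h_k\|_{(0)}\le C$. Uniformly in $s>0$,*

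$$
\mathsf E_s^\star[S\tilde h_k(T)]=h_k(t^\star)+O(q\Delta+1/n).
$$

*Proof.* Define $Kf(t)=\mathbf 1_{\mathcal T}(t)\mathsf E_t[Sf(T)]$ and $Df=f-Kf$. One step of the chain acts by $\mathcal K\psi(b)=S(b)\mathsf E_{T(b)}\psi$, and (5) equals $(1-\mathcal K)^J\psi_k$. On $\mathcal T$, induction gives $\mathsf E_t[(1-\mathcal K)^l\psi_k]=D^lh_k(t)$. Telescoping gives the stated form, with

$$
\tilde h_k=\sum_{l<J}D^lh_k,\qquad K\tilde h_k=h_k-D^Jh_k. \tag{20}
$$

*One step.* We have $\|Df\|_{(0)}\le2\|f\|_{(0)}$. For $1\le\nu\le J$, Taylor's theorem, (10), Lemma 7 and (12) give

$$
\Big\|Kf(t)-\sum_{j<\nu}M_{0,j}(a_\vartheta[t],R)f^{(j)}(t)\Big\|\le q^\nu\|f\|_{(\nu)}. \tag{21}
$$

Since $M_{0,0}=1$, it follows from (9) and (14) that

$$
Df=\sum_{j=1}^\nu f_j,\qquad\|f_j\|_{(\nu-j)}\le q^j\|f\|_{(\nu)}, \tag{22}
$$

where $f_\nu$ is the remainder.

*Iteration.* Let $\mathcal N$ be a seminorm such that $\mathcal N(f)\le2\|f\|_{(0)}$ and $\mathcal N(f)\le(A+2q^\nu)\|f\|_{(\nu)}$ for $1\le\nu\le J$. We claim that

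$$
\mathcal N(D^lf)\le\big(A(2q)^l+2^{l+1}(2q)^\nu\big)\|f\|_{(\nu)}\qquad(l\ge0,\ 0\le\nu\le J).
$$

This is immediate if $l=0$ or $\nu=0$. Otherwise, (22) and induction on $l$ bound the coefficient by

$$
\sum_{j=1}^\nu q^j\big(A(2q)^{l-1}+2^l(2q)^{\nu-j}\big)\le A(2q)^l+2^l(2q)^\nu .
$$

Apply the claim to $\bar h_k$ with $\nu=J$, and use (15) for $h_k-\bar h_k$. This yields

$$
\mathcal N(D^lh_k)\le CA(2q)^l+Cd\,2^l(2q)^J. \tag{23}
$$

*Two seminorms.* First take $\mathcal N=\|\cdot\|_{(0)}$ and $A=1$. By (23) and (12), $\|\tilde h_k\|_{(0)}\le C$ and $\|D^Jh_k\|_{(0)}\le C/n$.

Next take

$$
\mathcal N(f)=\sup_{s>0}\big\|\mathsf E_s^\star[Sf(T)]-Kf(t^\star)\big\|.
$$

For $|s-s_0|\le r_0$, the first expectation has the expansion (21) with coefficients $M_{0,j}(a_{\vartheta^\star}[t^\star],R^\star)$. The terms $j=0$ cancel. By Appendix A and Lemma 6, the other terms differ by at most $Cq\Delta\|f\|_{(\nu)}$ in total. For $|s-s_0|>r_0$, Lemma 7 applies directly. So this seminorm satisfies the hypothesis with $A=Cq\Delta$.

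Summing (23) gives $\mathcal N(\tilde h_k)\le C(q\Delta+1/n)$. Together with (20), this proves the lemma. $\square$

Let $\pi$ be the expectation of $\chi(t^\star)$ over the true law of $s$. By (13) and Proposition 1, $\pi\ge\mathsf P(|s-s_0|\le\eta)\ge c\eta$. By (17), $\hat\pi/\pi=1+O(\eta^3)$. Integrate (18) and (19) over $s$, apply Lemma 8, and divide by $\hat\pi$. We obtain

$$
\mathsf EU_1=a_{\vartheta^\star}(s_0)-a_\vartheta(s_0)+O\big(\eta\Delta_\vartheta+\eta^3\Delta_R+1/(\eta n)\big), \tag{24}
$$

$$
\mathsf EU_2=P_0\Theta P_0^\top+O\big(\eta\Delta_R+\Delta_\vartheta/\eta+1/(\eta n)\big)\qquad\text{if }\Delta_\vartheta\le1. \tag{25}
$$

### C.4. Recovery of the Correlations

In (25), $\Theta$ is seen only through $P_0$. The map $\Upsilon$ undoes this distortion.

**Lemma 9.** *Let $Z=U_2-P_0\Theta P_0^\top$. Then $\|R^+-R^\star\|\le C\min\{1,\ \|Z\|+\Delta_R/\sqrt d\}$.*

*Proof.* By (3), $v_{i2}-v_{i1}\ge c$, so $\|V\|\le C$. By (6), on $|\rho|\le1-\kappa^{-2}$ we have

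$$
\Gamma_{ik,jl}(0)=0,\qquad\Gamma_{ik,jl}'(\rho)=1+O(|\rho|),\qquad\Gamma_{ik,jl}'(\rho)\ge c. \tag{26}
$$

Since $\sum_{k,l}V_{ik}V_{jl}=1$, it follows that $|\omega_{ij}'(x)|\le C|x|$ almost everywhere.

Write $\Gamma(R)+U_2=\Gamma(R^\star)+Y+Z$, where

$$
Y=P_0\Theta P_0^\top-\Theta=-v(\Theta\ell)^\top-(\Theta\ell)v^\top+(\ell^\top\Theta\ell)\,vv^\top .
$$

As $Vv=0$, we have $VYV^\top=0$.

The entries of $Y$ are also small. The diagonal $2\times2$ blocks of $\Theta$ vanish. By (26), the derivative of $\Gamma_{ik,j2}-\Gamma_{ik,j1}$ is $O(|\rho|)$. The Cauchy–Schwarz inequality therefore gives

$$
|(\Theta\ell)_{ik}|\le\frac Cd\sum_j\big(|R_{ij}|+|R_{ij}^\star|\big)|R_{ij}-R_{ij}^\star|\le\frac{C\Delta_R}d .
$$

So every entry of $Y$ is $O(\Delta_R/d)$. Every row of $Y+Z$ then has Euclidean norm at most $y:=\|Z\|+C\Delta_R/\sqrt d$.

We now bound $R'-R^\star=\Upsilon(\Gamma(R^\star)+Y+Z)-\Upsilon(\Gamma(R^\star))$. Its linear part is the off-diagonal part of $VZV^\top$, which has norm $O(\|Z\|)$. Its remaining part is symmetric, with entries bounded by

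$$
C\,|(Y+Z)_{i1,j1}|\,\big(|R_{ij}^\star|+|(Y+Z)_{i1,j1}|\big).
$$

The absolute row sums of this part, and hence its operator norm, are at most $Cy(1+y)$. Thus $y':=\|R'-R^\star\|\le Cy(1+y)$.

The shrinkage factor $\lambda=1/(1+2y')$ is feasible, so $\|R^+-R'\|\le Cy'$. Since $\mathcal R$ is bounded, the lemma follows. $\square$

### C.5. Sampling Error and Contraction

Each chain sum in (5) has Frobenius norm at most $Cd2^J\le Cn^2$. The simulation error is therefore centered and has expected norm $O(n^{-1/2})$.

By Lemma 8, $\|\tilde\psi_1\|\le C\sqrt d$. Hence $\mathsf E\|U_1-\mathsf EU_1\|\le C_\eta\sqrt{d/n'}$. Projection onto the convex set $\mathcal A$ does not increase the distance to $\vartheta^\star$. So (24) gives

$$
\mathsf E\|\vartheta^+-\vartheta^\star\|\le C(\eta\Delta_\vartheta+\eta^3\Delta_R)+C_\eta\sqrt{d/n'}. \tag{27}
$$

Suppose that $\Delta_\vartheta\le1$, and let $x$ be a unit vector. If $|s-s_0|\le r_0$, then (16) and Lemma 6 give

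$$
S|x^\top r|\le C+|x^\top\varepsilon|+C\sqrt d\,|\zeta|,
$$

which is sub-Gaussian by Lemma 5(i). If $|s-s_0|>r_0$, then $S|x^\top r|\le C\sqrt d$, and this quantity vanishes except with probability $C\exp(-c\eta^2d)$. Thus $x^\top\tilde\psi_2x$ has sub-exponential norm at most $C_\eta$. Bernstein's inequality and a net of the sphere give

$$
\mathsf E\|U_2-\mathsf EU_2\|\le C_\eta\big(\sqrt{d/n'}+d/n'\big).
$$

With (25), Lemma 9 and $d^{-1/2}\le\eta$, we conclude that

$$
\mathsf E\|R^+-R^\star\|\le C(\eta\Delta_R+\Delta_\vartheta/\eta)+C_\eta\sqrt{d/n'}. \tag{28}
$$

If $\Delta_\vartheta>1$ or $n'<d$, then (28) holds trivially because $\mathcal R$ is bounded.

Adding (27) to $\eta^2$ times (28) gives the contraction factor $C\eta$. This is at most $1/4$ for small $\eta$. $\square$

## D. The Proof of Theorem 3

Fix $\eta$ as in Propositions 1 and 2, and condition on the event of Proposition 1. Let $\mathcal E_k$ be the error after $k$ updates. Then $\mathcal E_0\le C\sqrt d$, and

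$$
\mathsf E\mathcal E_k\le4^{-k}\mathcal E_0+C\sum_{i=1}^k4^{i-k}\sqrt{d/2^{i-1}}\le C\sqrt{d/2^k}.
$$

At the last update, $2^k\ge n_0/2$, so this bound is $C\sqrt{d/n}$.

At the truth, (7) returns $(\mu,\xi,\Sigma)$. On $\mathcal A$, all entries are bounded and $\alpha_{i2}-\alpha_{i1}\ge c$. Hence $\|\tilde\sigma-\gamma\sigma\|\le C\Delta_\vartheta$ and $|\hat\gamma-\gamma|\le C\Delta_\vartheta/\sqrt d$. It follows that $\mathcal L\le C(\Delta_\vartheta+\Delta_R)$ and that the default output is not triggered.

Outside the event of Proposition 1, $\mathcal L\le C\sqrt d$. This contributes at most $Cd^{3/2}\exp(-cn)\le C\sqrt{d/n}$ to the risk. $\square$

## E. The Proof of Theorem 4

Let $G_0$ be the uniform law on $\{1,2\}$.

### E.1. Parts (a) and (b)

For (a), take $G=G_0$ and $\exp(cd)$ unit vectors $v$ whose pairwise inner products are at most $1/2$ in absolute value. Put $h=c'\sqrt{d/n}$. Starting from $(0,0,I)$, change one parameter at a time to

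$$
\mu=hv,\qquad\xi=hv,\qquad\text{or}\qquad\Sigma=I+h(vv^\top-I/d).
$$

Each family lies in $\mathcal M_\kappa$ and is $h/2$-separated. Within each family, the Kullback–Leibler divergences for $n$ copies of $(x,z)$ are at most $Cnh^2=Cc'^2d$. Fano's inequality proves (a) when $c'$ is small.

For (b), take $\mu=\tau_1\mathbf 1$ and $\xi=0$. Both $\Sigma=I$ and $\Sigma=\operatorname{diag}(\frac32,\frac12,1,\dots,1)$ give independent uniform bits. They are at distance $1/2$.

### E.2. Parts (c) and (d)

Take $\xi=0$, $\mu=m\mathbf 1$ and a fixed diagonal $\Sigma$. In each case below we find functions $f=(f_1,\dots,f_D)$, with $f_1=1$, such that the law of $y$ is a fixed linear function of $\int f(z;m')\,\mathrm dG(z)$ for all $m'$ near $m$.

Given nodes $z_1,\dots,z_D$, let $B(m)=[f_p(z_l;m)]_{p,l}$ and

$$
G=\tfrac12G_0+\sum_lw_l\delta_{z_l},\qquad w_l=\frac1{2D}.
$$

If $B(m')$ is invertible, define

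$$
w'=B(m')^{-1}\Big(B(m)w+\tfrac12\int\big(f(z;m)-f(z;m')\big)\,\mathrm dG_0(z)\Big). \tag{29}
$$

Since $f_1=1$, the entries of $w'$ sum to $1/2$. If they are positive, they define a mixing law $G'$ such that $(m,G)$ and $(m',G')$ give the same law of $y$. Both $G$ and $G'$ satisfy condition 2 of Section 2.

We use the estimate $\log\Phi(-x)=-x^2/2+O(\log(2+x))$ for $x\ge0$.

**Part (c).** Choose $m\in(-1,1)$ so that the numbers $|\tau_k-m|$ are distinct and nonzero. Put $f_{i,0}=1$ and $f_{i,k}=\Phi(-|\tau_k-m|/(\sigma_i\sqrt z))$ for $1\le k<e$. Let the $f_p$ be the $D=e^d$ products $\prod_if_{i,k_i}$.

As $z\to0$, $\log f_p=-\lambda_p/z+O_d(\log(1/z))$. Each coincidence $\lambda_p=\lambda_{p'}$ is a nontrivial homogeneous linear equation in the $\sigma_i^{-2}$. So we can choose $\Sigma$ near $I$, with trace $d$, for which all $\lambda_p$ differ.

Take $1/z_l=lL$. By the rearrangement inequality, exactly one permutation $\varpi$ minimizes $\sum_ll\lambda_{\varpi(l)}$. Its term dominates $\det B(m)$ as $L\to\infty$, so $B(m)$ is invertible for large $L$. By continuity, (29) is positive for $m'$ near $m$.

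**Part (d).** Take $\Sigma=I$, and choose $m\in(\tau_1,\tau_2)$ with $(\tau_2-m)^2/(m-\tau_1)^2=1+1/(d+1)$. Given $z$, the coordinates are independent and identically distributed. We may therefore use the $D=(d+1)(d+2)/2$ functions

$$
f_{ij}=\Phi\Big(-\frac{m-\tau_1}{\sqrt z}\Big)^i\,\Phi\Big(-\frac{\tau_2-m}{\sqrt z}\Big)^j,\qquad i+j\le d.
$$

At the nodes $1/z_l=ld^5$,

$$
\log f_{ij}(z_l;m)=-\lambda_{ij}\,l\,d^5+O(d\log d),\qquad\lambda_{ij}=\frac{(m-\tau_1)^2}2\Big(i+j+\frac j{d+1}\Big).
$$

The $\lambda_{ij}$ are at most $Cd$ and are $c/d$-separated. So any permutation other than the minimizing one increases $\sum_ll\lambda_{\varpi(l)}$ by at least $c/d$. Its term in the determinant is at most $\exp(-cd^4+Cd^3\log d)$ times the leading term. There are $D!=\exp(O(d^2\log d))$ terms, so the leading term dominates for large $d$. Hence $|\det B(m)|\ge\exp(-Cd^{10})$.

All entries of $B(m)$ lie in $[0,1]$, so Cramer's rule gives $\|B(m)^{-1}\|\le\exp(Cd^{10})$. At the nodes and at $z=1,2$, each $f_{ij}$ is $Cd^5$-Lipschitz in $m$. Thus (29) is positive for $m'=m+\exp(-d^{11})$ and large $d$.

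The two locations are at distance $\sqrt d\exp(-d^{11})$ and give the same law of the data. Every estimator has risk at least half this distance at one of them. $\square$
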